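# On Consistent Variable Selection in Ultra-High-Dimensional Mixture Cure Models without Sufficient Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for variable selection in the semiparametric logistic/Cox mixture cure model have so far concerned low-dimensional, identifiable models. We study global maximizers of the penalized nonparametric likelihood, with SCAD, MCP or a similar bounded penalty. The number $p+q$ of candidate covariates may grow exponentially with the sample size $n$, and follow-up may end before the survival curve reaches its plateau. We assume bounded covariates with well-conditioned second and fourth moments, coefficients in a fixed $\ell_1$ ball, and suitable tuning. Let $\varepsilon=\{\log(n+p+q)/n\}^{1/2}$ and let $s$ be the size of the true model. If the latency coefficient vector is bounded away from zero, the estimator equals the oracle estimator with high probability once the nonzero coefficients exceed a constant multiple of $\varepsilon$. This order is optimal when the number of inactive covariates is at least a power of $n$ and comparable to $p+q$. The estimator is then also asymptotically normal and efficient if $s^2\log n=o(n)$. If the latency coefficients are small or zero, the cure probabilities may be unidentifiable. Under a conditional variance condition on the incidence covariates, both sets of active covariates are nevertheless recovered exactly, at signal strength of order $\varepsilon+(s/n)^{1/2}$.

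**Key Words:** Mixture cure model, Variable selection, High dimension, Identifiability, SCAD, Oracle property.

## 1. Introduction

A treatment for cancer may cure some patients and delay recurrence in others. The logistic/Cox mixture cure model separates these effects into an incidence part and a latency part (Kuk and Chen, 1992; Sy and Taylor, 2000; Peng and Dear, 2000). Deciding which covariates belong in each part is hard for two reasons. Molecular studies record many more covariates than patients, and a study may close while uncured patients are still at risk.

Fang *and others* (2005) and Lu (2008) studied the unpenalized likelihood in fixed dimension. Penalized versions were proposed by Liu *and others* (2012), Masud *and others* (2018) and Beretta and Heuchenne (2019). Zhu and Shao (2020) state root-$n$ consistency, sparsity and asymptotic normality of the penalized estimator for a fixed number of covariates. Burke and Patilea (2021) prove a fixed-dimensional oracle property for the incidence part under sufficient follow-up. Methods for larger covariate sets include those of Fu *and others* (2022) and Tawiah *and others* (2025).

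The closest ultra-high-dimensional theory concerns models without a cure fraction. Bradic *and others* (2011) treat Cox's partial likelihood. Pak *and others* (2024) treat the interval-censored Cox model, with the number and values of the nonzero coefficients held fixed. We know of no such theory for the semiparametric mixture cure model, and of no selection guarantee in any dimension when the cure probabilities are unidentifiable.

This paper strengthens the theorems of Zhu and Shao (2020) in three ways, for bounded penalties and under the boundedness and design conditions of Section 3.

1. The dimension may grow exponentially, the true model may grow, and the nonzero coefficients may shrink. The conclusions hold for every global maximizer, although the likelihood is not concave.
2. When the latency coefficient vector is bounded away from zero, the estimator coincides with the oracle estimator at the optimal order of signal strength. No condition on the information operator, and no irrepresentable condition, is assumed.
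3. When the latency coefficients are small or zero, selection remains consistent under a conditional variance condition, even where no consistent estimator of the cure probabilities exists.

The third point rests on an inequality that holds uniformly over identifiable and unidentifiable parameter values (Lemma 1). The qualitative idea that covariates can identify a cure model goes back to Li *and others* (2001) and Hanin and Huang (2014). We also use several known devices. Comparing the estimator with a discretized true hazard, and inverting the score operator, follow Murphy (1994, 1995). The analysis of global optimizers of nonconvex criteria follows Städler *and others* (2010) and Zhang and Zhang (2012). An $\ell_1$ side constraint was used by Loh and Wainwright (2015).

Section 2 defines the estimator and Section 3 gives its properties. Section 4 contains lower bounds and examples, and Section 5 discusses limitations. The lemmas are proved in Section 6.

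## 2. Variable Selection via Penalized Likelihood

Let $T^*$ be the failure time, with $T^*=\infty$ for a cured subject. The covariates are $w=(z,x)$, where $z\in\mathbb R^p$ and $x\in\mathbb R^q$ may share components. The model is
$$P(T^*>t\mid w)=1-\pi+\pi\exp\{-\Lambda(t)e^{b}\},\qquad \pi=\frac{e^a}{1+e^a},\quad a=\alpha+\gamma^{\rm T}z,\quad b=\beta^{\rm T}x .$$
Let $C$ be the censoring time and $\tau$ the end of follow-up. We observe $n$ independent copies of $O=(T,\delta,w)$, where $T=\min(T^*,C,\tau)$ and $\delta=1\{T^*\le \min(C,\tau)\}$. Subjects who are event-free at $\tau$ need not be cured.

Write $\theta=(\gamma,\beta)$, $\vartheta=(\alpha,\theta)$ and $\Psi=(\vartheta,\Lambda)$. The subscript 0 marks true values. Let $S$ be the support of $\theta_0$ and put $s=|S|+1$. With $\Lambda\{t\}$ denoting the jump of $\Lambda$ at $t$, the log likelihood is
$$\ell(\Psi)=\sum_{i=1}^n\delta_i\big[\log\pi_i+b_i+\log\Lambda\{T_i\}-\Lambda(T_i)e^{b_i}\big]+(1-\delta_i)\log\big[1-\pi_i+\pi_i\exp\{-\Lambda(T_i)e^{b_i}\}\big].$$

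Fix constants $0<\kappa<1<R$. Let $\Theta$ consist of all $\Psi$ with $\|\vartheta\|_1\le R$ and with $\Lambda$ nondecreasing and right-continuous, $\Lambda(0)=0$ and $\Lambda(\tau)\le R$. Let $\Theta_n$ be the subset on which $\Lambda$ is a step function jumping exactly at the observed event times. Put $L=-\ell/n$. The estimator $\hat\Psi$ is any minimizer over $\Theta_n$ of
$$L(\Psi)+\sum_{j=1}^{p+q}p_\lambda(|\theta_j|). \tag{1}$$
An *oracle estimator* $\Psi^o$ is any minimizer of $L$ over $\{\Psi\in\Theta_n:\theta_{S^c}=0\}$.

The conditions on the penalty are as follows.

$(P_1)$: $p_\lambda$ is nondecreasing and lower semicontinuous, $p_\lambda(0)=0$, and $\kappa\min(\lambda t,\lambda^2)\le p_\lambda(t)\le R\lambda^2$.

$(P_2)$: $p_\lambda$ is constant on $[R\lambda,\infty)$.

For suitable $\kappa$ and $R$, these cover SCAD (Fan and Li, 2001), MCP (Zhang, 2010), the capped $\ell_1$ penalty, and the information-criterion penalty $\lambda^21\{t>0\}$. Both estimators exist by compactness and lower semicontinuity.

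## 3. Asymptotic Properties

All model quantities except $\kappa$ and $R$ may depend on $n$. The letters $c$ and $K$ denote small and large positive constants depending only on $\kappa$ and $R$, as do the constants in $\lesssim$, $\asymp$ and $O(\cdot)$. The Euclidean norm is $\|\cdot\|$. Put
$$\nu=n+p+q,\qquad \varepsilon=\sqrt{\log\nu/n},\qquad r=\varepsilon+\sqrt{s/n}.$$

$(C_1)$: $T^*$ and $C$ are independent given $w$, and $P(C\ge\tau\mid w)\ge\kappa$. The function $\Lambda_0$ is continuous, $\kappa\le\Lambda_0(\tau)\le R-\kappa$, and $\|\vartheta_0\|_1\le R-\kappa$.

$(C_2)$: $Ew=0$ and $\|w\|_\infty\le R$. Every unit vector $\xi$ satisfies $E(\xi^{\rm T}z)^2\ge\kappa$ and $E(\xi^{\rm T}z)^4\le R$, and likewise for $x$.

$(C_3)$: At least one of the following holds.

- $(C_{3a})$: $\|\beta_0\|\ge\kappa$.
- $(C_{3b})$: $E\,{\rm Var}(\xi^{\rm T}z\mid z_A)\ge\kappa\|\xi_{A^c}\|^2$ for every $\xi\in\mathbb R^p$ and every index set $A$.

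Condition $(C_{3b})$ holds if $z$ has independent coordinates with variances at least $\kappa$, or is the sum of such a vector and an independent vector. In fixed dimension it says only that no nontrivial linear combination of some coordinates is a function of the others. It does not make the model identifiable, and $(C_3)$ cannot be omitted; see Section 4.

Define
$$\Phi(a,b,y)=-\log\{1-\pi+\pi\exp(-ye^b)\},\qquad \eta=\log\partial_y\Phi=b-\log\{1+\exp(ye^b-a)\}.$$
Put $H_\Psi(t\mid w)=\Phi(a,b,\Lambda(t))$, the negative log survival function. We use the discrepancies
$$d(\Psi)^2=E\sup_{t\le\tau}\{H_\Psi(t\mid w)-H_0(t\mid w)\}^2,\qquad \|\Psi-\Psi'\|_*=\|\vartheta-\vartheta'\|+\|\Lambda-\Lambda'\|_\infty .$$
By $(C_2)$, $|d(\Psi)-d(\Psi')|\lesssim\|\Psi-\Psi'\|_*$. The first lemma says how much of the converse holds. In it, sd is the standard deviation over $w$.

**Lemma 1.** Assume $(C_1)$ and $(C_2)$, and let $\Psi,\Psi'\in\Theta$. Then:

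(i) $\|\beta-\beta_0\|+{\rm sd}\{\log(\pi/\pi_0)\}+\|\beta_0\|\,\|\Psi-\Psi_0\|_*\lesssim d(\Psi)$.

(ii) $\|\Psi-\Psi'\|_*\lesssim d(\Psi)+d(\Psi')+|\alpha-\alpha'|$.

(iii) Under $(C_3)$, $\|\theta_{S^c}\|\lesssim d(\Psi)$, and $\|\theta_{0,A}\|\lesssim d(\Psi)+\|\theta_A\|$ for every index set $A$.

**Lemma 2.** Assume $(C_1)$–$(C_3)$ and $\varepsilon\le c$. With probability at least $1-K/\nu$ there is a point $\tilde\Psi=(\vartheta_0,\tilde\Lambda)\in\Theta_n$ such that every $\Psi\in\Theta_n$ satisfies
$$L(\Psi)-L(\tilde\Psi)\ge c\,d(\Psi)^2-K\varepsilon\|\theta_{S^c}\|_1-K\rho^2, \tag{2}$$
$$\max_j|\partial L(\Psi)/\partial\theta_j|\lesssim\varepsilon+d(\Psi). \tag{3}$$
Here $\rho=\sqrt s\,\varepsilon$. If $s\varepsilon\le c$, one may take $\rho=r$.

**Theorem 1.** Assume $(C_1)$–$(C_3)$ and $(P_1)$. There is a constant $K_1$ such that, if $\varepsilon\le1/K_1$ and $\lambda\ge K_1\varepsilon$, then with probability at least $1-K/\nu$ every $\hat\Psi$ satisfies
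$$d(\hat\Psi)+\|\hat\beta-\beta_0\|+{\rm sd}\{\log(\hat\pi/\pi_0)\}+\|\beta_0\|\,\|\hat\Psi-\Psi_0\|_*\le K\sqrt s\,\lambda,\qquad \|\hat\theta_{S^c}\|_1\le Ks\lambda .$$

*Proof of Theorem 1.* Compare (1) at $\hat\Psi$ and $\tilde\Psi$, and apply (2). By Lemma 1(iii), half of the term $c\,d(\hat\Psi)^2$ is at least $c'\|\hat\theta_{S^c}\|^2$. By $(P_1)$,
$$c't^2+p_\lambda(t)\gtrsim\lambda t\qquad(t\ge0). \tag{4}$$
For large $K_1$ this absorbs the term $K\varepsilon\|\hat\theta_{S^c}\|_1$, and we obtain
$$c\,\{d(\hat\Psi)^2+\lambda\|\hat\theta_{S^c}\|_1\}\le K\rho^2+\sum_{j\in S}\{p_\lambda(|\theta_{0j}|)-p_\lambda(|\hat\theta_j|)\}. \tag{5}$$
The right side is $O(s\lambda^2)$. Lemma 1(i) finishes the proof. ∎

For the oracle property we need the scores of the model. Let $v_\Psi=(a,b,\Lambda(T))$, which is linear in $\Psi$, and let $m_\Psi=\Phi(v_\Psi)-\delta\eta(v_\Psi)$. Gradients $\nabla$ are taken in $(a,b,y)$.

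A direction is a pair $f=(f_\vartheta,h)$ with $h\in L^2(\Lambda_0)$. We identify it with the increment $(f_\vartheta,\int_0^{\cdot}h\,d\Lambda_0)$ of $\Psi$. Its score and the information form are
$$Z_f=\delta h(T)-\nabla m_0^{\rm T}v_f,\qquad I(f,f')=E(Z_fZ_{f'}).$$
Let $\mathcal H_S$ be the space of directions that vanish on $S^c$.

Write $V(\varphi)$ for total variation on $[0,\tau]$, and $\|\varphi\|_{BV}=\|\varphi\|_\infty+V(\varphi)$. Consider the functionals
$$\mathcal L(\Psi)=\xi^{\rm T}(\alpha,\theta_S)+\int_0^\tau\varphi\,d\Lambda,\qquad \|\xi\|+\|\varphi\|_{BV}\le1. \tag{6}$$
Let $f_{\mathcal L}\in\mathcal H_S$ solve $I(f_{\mathcal L},f)=\mathcal L(f)$ for all $f\in\mathcal H_S$. Then $Z_{f_{\mathcal L}}$ is the efficient influence function for $\mathcal L$ when $S$ is known, and $\sigma^2_{\mathcal L}=EZ_{f_{\mathcal L}}^2$ is the information bound. Let $P_n$ be the empirical measure and $P$ the law of $O$.

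**Lemma 3.** Assume $(C_1)$, $(C_2)$, $(C_{3a})$ and $s\varepsilon\le c$. Then $I(f,f)\asymp\|f_\vartheta\|^2+\int h^2d\Lambda_0$. For a fixed $\mathcal L$ as in (6), $f_{\mathcal L}$ exists and $|Z_{f_{\mathcal L}}|\lesssim\sqrt s$. With probability at least $1-K/\nu$, every oracle estimator has the following properties.

(i) $\mathcal L(\Psi^o-\Psi_0)=P_nZ_{f_{\mathcal L}}+O(\sqrt s\,\varepsilon r)$.

(ii) $\|\theta^o-\theta_0\|_\infty\lesssim\varepsilon$.

(iii) Suppose $\Psi\in\Theta_n$ satisfies $\|\vartheta-\vartheta_0\|_1+\|\Lambda-\Lambda_0\|_\infty\le c$, and $L$ is stationary at $\Psi$ in the jumps of $\Lambda$. Then
$$L(\Psi)-L(\Psi^o)\ge c\|\Psi-\Psi^o\|_*^2-K\varepsilon\|\theta_{S^c}\|_1 .$$

**Theorem 2.** Assume $(C_1)$–$(C_3)$, $(P_1)$ and $(P_2)$. There are constants $K_1,K_2$ with the following property. Suppose that $\varepsilon\le1/K_1$, that $|\theta_{0j}|\ge K_2\lambda$ for all $j\in S$, and that either

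a. $\lambda\ge K_1(\varepsilon+\sqrt{s/n})$, or

b. $\lambda\ge K_1\varepsilon$ and $(C_{3a})$ holds.

Then, with probability at least $1-K/\nu$, the minimizers of (1) are exactly the oracle estimators, and each has support exactly $S$. In case b the minimizer is unique.

*Proof of Theorem 2.* Since $|S|K_2\lambda\le R$, we can make $s\varepsilon$ as small as needed by enlarging $K_1$ and $K_2$. We take $K_2>R+1$.

*Case a.* Use (5) with $\rho=r\le\lambda$. Let $A=\{j\in S:|\hat\theta_j|<R\lambda\}$. By $(P_2)$, the sum in (5) is at most $R|A|\lambda^2$. Lemma 1(iii) gives
$$|A|K_2^2\lambda^2\le\|\theta_{0,A}\|^2\lesssim d(\hat\Psi)^2+|A|\lambda^2\lesssim(1+|A|)\lambda^2 .$$
For large $K_2$ this forces $A=\emptyset$. Hence $d(\hat\Psi)\lesssim r$ and $\|\hat\theta_{S^c}\|\lesssim r$.

Now move $\hat\theta_{S^c}$ linearly to zero. Along this segment $d\lesssim r$, so by (3) the value of $L$ increases by at most $Kr\|\hat\theta_{S^c}\|_1$. For large $K_1$ we have $|\hat\theta_j|\le\lambda$ on $S^c$, so the penalty decreases by at least $\kappa\lambda\|\hat\theta_{S^c}\|_1$. Since $\kappa\lambda>Kr$, optimality gives $\hat\theta_{S^c}=0$.

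Thus $\hat\theta$ has support $S$, and its penalty is the largest possible for a vector supported on $S$. Any oracle estimator has $L(\Psi^o)\le L(\hat\Psi)$ and no larger penalty. Therefore $\Psi^o$ minimizes (1) and $L(\hat\Psi)=L(\Psi^o)$.

*Case b.* Here $S\ne\emptyset$, so $s\lambda\le2R/K_2$. Theorem 1 gives
$$\|\hat\vartheta-\vartheta_0\|_1+\|\hat\Lambda-\Lambda_0\|_\infty\lesssim s\lambda,$$
which is small. In particular $\hat\Lambda(\tau)<R$, so $L$ is stationary at $\hat\Psi$ in the jumps. By Lemma 3(iii) and optimality of $\hat\Psi$,
$$0\ge\frac c2\|\hat\Psi-\Psi^o\|_*^2+\sum_j\Big[\frac c2(\hat\theta_j-\theta^o_j)^2+p_\lambda(|\hat\theta_j|)-p_\lambda(|\theta_j^o|)-K\varepsilon|\hat\theta_j|1\{j\notin S\}\Big].$$
For $j\notin S$ the summand is nonnegative by (4).

For $j\in S$, Lemma 3(ii) gives $|\theta^o_j|\ge(K_2-1)\lambda$. If $|\hat\theta_j|\ge R\lambda$, the two penalties cancel. Otherwise the summand is at least $\{\frac c2(K_2-1-R)^2-R\}\lambda^2$, which is nonnegative for large $K_2$. Hence $\hat\Psi=\Psi^o$ for every choice of the two estimators, and the support is $S$. ∎

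Case a does not require knowledge of $s$. Because $|S|\le R/(K_2\lambda)$, its condition on $\lambda$ holds whenever $\lambda\ge K(\varepsilon+n^{-1/3})$. Thus signal strength of order $\varepsilon$ suffices in each of three situations: $\|\beta_0\|\ge\kappa$, or $s\lesssim\log\nu$, or $\log\nu\gtrsim n^{1/3}$. The last two place no lower bound on $\|\beta_0\|$.

**Theorem 3.** Suppose the conditions of Theorem 2b hold as $n\to\infty$, and $s^2\log n/n\to0$. For any sequence of functionals (6) with $\liminf(\|\xi\|^2+\int\varphi^2d\Lambda_0)>0$,
$$\sqrt n\,\mathcal L(\hat\Psi-\Psi_0)=\sqrt n\,P_nZ_{f_{\mathcal L}}+o_p(1),\qquad \sqrt n\,\mathcal L(\hat\Psi-\Psi_0)/\sigma_{\mathcal L}\to_dN(0,1).$$

*Proof of Theorem 3.* By Theorem 2 we may replace $\hat\Psi$ by $\Psi^o$, which involves only the active covariates $w_S$. The model with covariates $w_S$ satisfies $(C_1)$, $(C_2)$ and $(C_{3a})$, because the law of $T^*$ given $(C,w)$ depends only on $w_S$.

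Apply Lemma 3(i) to that model, in which $\varepsilon\asymp\sqrt{\log n/n}$. After multiplication by $\sqrt n$, the remainder is
$$O\big(\sqrt s\log n/\sqrt n+s\sqrt{\log n/n}\big)=o(1).$$
Lemma 3 also gives $\sigma_{\mathcal L}^2\asymp\|\xi\|^2+\int\varphi^2d\Lambda_0$ and $|Z_{f_{\mathcal L}}|=o(\sqrt n)$. Lindeberg's theorem applies. ∎

## 4. Lower Bounds and Examples

Fix the laws of $w$ and of $C$ given $w$. Let $G(t\mid w)=P(T\ge t\mid w)$ and $\psi(t)=t-1-\log t$. If $\Lambda$ is continuous and $d\Lambda/d\Lambda_0$ is bounded above and away from zero, the Kullback–Leibler divergence for one observation is
$${\rm KL}(\Psi_0,\Psi)=E\int_0^\tau G\,\psi(dH_\Psi/dH_0)\,dH_0. \tag{7}$$

**Theorem 4.** Assume $(C_1)$–$(C_3)$, $\|\vartheta_0\|_1\le R-2\kappa$ and $\Lambda_0(\tau)\ge2\kappa$.

a. Suppose $\theta_0$ has $M\ge16$ zero coordinates, with $\log M\le n$. Form $M$ parameters by setting one of these coordinates to $c\sqrt{\log M/n}$. All satisfy $(C_1)$–$(C_3)$, and every estimator of the support errs with probability at least $1/2$ at one of them.

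b. Suppose $\gamma_0=0$, and let $t=c\min\{1,(\sqrt n\|\beta_0\|)^{-1}\}$. There is a parameter $\Psi_t=(\alpha_0+t,\theta_0,\Lambda_t)$ satisfying $(C_1)$–$(C_3)$ such that every estimator of $\alpha$ has error at least $t/2$ with probability at least $1/4$ at $\Psi_0$ or at $\Psi_t$.

*Proof of Theorem 4.* In part a, (7) shows that the divergence between any two of the $n$-sample laws is at most $Kc^2\log M$. Fano's inequality bounds the largest error probability below by $1-Kc^2-\log2/\log M$, which is at least $1/2$ for small $c$.

In part b, write $\pi_t$ for the incidence at intercept $\alpha_0+t$, and define $\Lambda_t$ by
$$\pi_t(1-e^{-\Lambda_t})=\pi_0(1-e^{-\Lambda_0}).$$
The logarithm of $dH_{\Psi_t}/dH_0$ is a smooth function of $t$, $\beta_0^{\rm T}x$ and the current value of $\Lambda_0$. It vanishes when $t=0$ and when $\beta_0^{\rm T}x=0$, so it is $O(t|\beta_0^{\rm T}x|)$. By (7), $n\,{\rm KL}\lesssim nt^2\|\beta_0\|^2\le c^2$. Pinsker's inequality and the two-point testing bound give the claim. ∎

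Part a shows that the signal strength $\varepsilon$ has the optimal order whenever $\log M\asymp\log\nu$. Part b shows that the factor $\|\beta_0\|$ in Theorem 1 cannot be removed.

When $\beta_0=0$, the two laws in part b are identical. With $C\equiv\tau$ they also satisfy the follow-up condition $\int P(C>t)\,d\Lambda_0(t)<\infty$ of Zhu and Shao (2020). Their Theorem 1, which asserts consistency of the whole parameter, therefore needs an identifiability assumption beyond those it displays.

**Example 1 (selection without identifiability).** Let $z$ consist of independent symmetric signs, and take $\beta_0=0$ and $\gamma_0=(g,0,\dots,0)$ with $g\neq0$. For small $t>0$, multiply $\pi_0$ by $e^{-t}$ and multiply $1-e^{-\Lambda_0}$ by $e^{t}$ on $[0,\tau]$. The law of the data is unchanged, and the new incidence is again logistic in $z_1$. Neither $\alpha_0$, nor $g$, nor any cure probability is identifiable. Condition $(C_{3b})$ holds, however, so Theorem 2a recovers the support.

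**Example 2 (the need for $(C_3)$).** Let $z_1,z_2$ be independent symmetric signs and let $z_3=z_1z_2$, so that $z$ has identity covariance. Take $\beta_0=0$ and $\gamma_0=(g,g,0)$ with $g\ne0$. The transformation of Example 1 changes the logit $a$ into $a-t-\log\{1+(1-e^{-t})e^a\}$. This is strictly concave in $a$, so the new coefficient of $z_3$ is nonzero. Two different supports then give the same law, although $(C_1)$ and $(C_2)$ hold.

## 5. Discussion

Short follow-up can leave the level of the cure probability undetermined. Theorem 2 shows that, under $(C_3)$, it does not hide which covariates affect cure and which affect latency, even among exponentially many candidates.

The results have several limits.

- They concern global optimizers. We do not show that an EM algorithm finds one, or that a data-driven $\lambda$ falls in the required range.
- The $\ell_1$ bound and the signal condition together restrict $s$ to order $1/\varepsilon$ in Theorem 2.
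- The adaptive lasso and time-dependent covariates, which Zhu and Shao (2020) also consider, are not covered.
- Efficiency in Theorem 3 refers to the data observed up to $\tau$.
- When $\|\beta_0\|\to0$ and $s\gg\log\nu$, we do not know whether the term $\sqrt{s/n}$ in Theorem 2a is necessary.

## 6. Supplementary Material

Throughout, $a$, $b$ and $y$ stay in a fixed compact set. On that set, all derivatives of $\Phi$ and $\eta$ that we use are bounded. Also $\partial_y\Phi\gtrsim1$ and $G\gtrsim1$. We often use the following form of integration by parts, valid for right-continuous $F$ of bounded variation with $F(0)=0$:
$$\sup_t\Big|\int_0^t\varphi\,dF\Big|\lesssim\|\varphi\|_{BV}\|F\|_\infty. \tag{8}$$

### Proof of Lemma 1

Put $e(w)=\sup_t|H_\Psi(t\mid w)-H_0(t\mid w)|$. This also bounds the distance between the two conditional distribution functions.

*Step 1: a pointwise inequality.* Fix two covariate values $w,w'$ and set
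$$A=\frac{\pi_0(w)}{\pi(w)},\quad B=\frac{\pi_0(w')}{\pi(w')},\quad k=e^{\beta^{\rm T}(x'-x)},\quad k_0=e^{\beta_0^{\rm T}(x'-x)} .$$
These numbers lie in a fixed interval $[1/K_0,K_0]$.

Since $\Lambda_0$ is continuous, $y=1-\exp\{-\Lambda_0(t)e^{\beta_0^{\rm T}x}\}$ fills an interval $[0,y_0]$ with $y_0\gtrsim1$ as $t$ runs over $[0,\tau]$. Let $\hat y$ be the same expression for $\Psi$. Comparing distribution functions at $w$ and at $w'$ gives
$$|\hat y-Ay|\lesssim e(w),\qquad \big|1-(1-\hat y)^k-B\{1-(1-y)^{k_0}\}\big|\lesssim e(w').$$
We have $1-\hat y\gtrsim1$. Hence, for $0\le y\le y_1=\min\{y_0,1/(2K_0)\}$, the function
$$\Gamma(y)=1-(1-Ay)^k-B\{1-(1-y)^{k_0}\}$$
satisfies $|\Gamma(y)|\lesssim e(w)+e(w')$.

Let $g=|\Gamma'(0)|+|\Gamma''(0)|+|\Gamma'''(0)|$. The first derivative gives $kA=Bk_0+O(g)$. Substituting this in the next two derivatives gives
$$(k-1)A=k_0-1+O(g),\qquad (k-1)(k-2)A^2=(k_0-1)(k_0-2)+O(g).$$
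The first relation implies $(k-2)A=k_0-1-A+O(g)$, so the second implies $(k_0-1)(A-1)=O(g)$. Returning to the earlier relations, we get $k-k_0=O(g)$ and then $A-B=O(g)$. Thus
$$W:=|k-k_0|+|A-B|+|(k_0-1)(A-1)|\lesssim g .$$

On $[0,y_1]$, $\Gamma^{(4)}$ is a smooth function of $(A,B,k,k_0)$. When $k=k_0$ and $B=A$, it vanishes if $A=1$ or if $k_0=1$. Therefore $|\Gamma^{(4)}|\lesssim W\lesssim g$.

Taylor's formula and the equivalence of norms on cubic polynomials now give, for $y_2\le y_1$,
$$\sup_{[0,y_2]}|\Gamma|\ge(cy_2^3-Ky_2^4)\,g .$$
Taking $y_2$ to be a small constant yields $W\lesssim e(w)+e(w')$. In terms of the parameters,
$$|(\beta-\beta_0)^{\rm T}(x-x')|+\Big|\log\frac{\pi}{\pi_0}(w)-\log\frac{\pi}{\pi_0}(w')\Big|+|\beta_0^{\rm T}(x-x')|\,|\pi(w)-\pi_0(w)|\lesssim e(w)+e(w'). \tag{9}$$

*Step 2: part (i).* Square (9) and integrate over independent $w,w'$. By $(C_2)$, the first two terms give the bounds for $\beta$ and for $\log(\pi/\pi_0)$.

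For the third term, integrate over $w'$ first and use $E_{x'}\{\beta_0^{\rm T}(x-x')\}^2\ge\kappa\|\beta_0\|^2$. This gives $\|\beta_0\|\,\|a-a_0\|_{L^2}\lesssim d(\Psi)$, and hence $\|\beta_0\|\,\|\vartheta-\vartheta_0\|\lesssim d(\Psi)$.

Since $\partial_y\Phi\gtrsim1$, any two points of $\Theta$ satisfy
$$\|\Lambda-\Lambda'\|_\infty\lesssim d(\Psi)+d(\Psi')+\|\vartheta-\vartheta'\|. \tag{10}$$
Taking $\Psi'=\Psi_0$ completes part (i).

*Step 3: part (ii).* Put $\bar d=d(\Psi)+d(\Psi')$. By (i), $\|\beta-\beta'\|\lesssim\bar d$, and $\log(\pi/\pi')=t+U$ for a constant $t$ and a function $U$ with $\|U\|_{L^2}\lesssim\bar d$.

The mean value theorem gives $a-a'=\omega(t+U)$ for a function $\omega$ with $1\le\omega\lesssim1$. Since $E(a-a')=\alpha-\alpha'$, we get $|t|\lesssim|\alpha-\alpha'|+\bar d$. The same bound then holds for $\|a-a'\|_{L^2}$, and so for $\|\gamma-\gamma'\|$. Now apply (10).

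*Step 4: part (iii).* Under $(C_{3a})$ the claim follows from (i). Under $(C_{3b})$, part (i) handles the coordinates of $\beta$, so consider those of $\gamma$.

Let $\phi$ be a Lipschitz extension to $\mathbb R$ of the map $\log\pi\mapsto a$ from its compact range, and let $t=E\log(\pi/\pi_0)$. By (i),
$$\|a-\phi(\log\pi_0+t)\|_{L^2}+\|a_0-\phi(\log\pi-t)\|_{L^2}\lesssim d(\Psi).$$
The function $\phi(\log\pi_0+t)$ depends only on $z_S$. Therefore
$$\kappa\|\gamma_{S^c}\|^2\le E\,{\rm Var}(a\mid z_S)\lesssim d(\Psi)^2.$$
Setting $\gamma_A$ to zero changes $\phi(\log\pi-t)$ by $O(\|\gamma_A\|)$ in $L^2$, and makes it a function of $z_{A^c}$. Therefore
$$\kappa\|\gamma_{0,A}\|^2\le E\,{\rm Var}(a_0\mid z_{A^c})\lesssim d(\Psi)^2+\|\gamma_A\|^2.\qquad ∎$$

### Concentration bounds

Let $N_n(t)=P_n\delta1\{T\le t\}$ and $N=EN_n$. Let $\mathcal D$ consist of the constant 1, the coordinates $w_j$, and the indicators $1\{T\ge t\}$. Let $\Theta^+$ be $\Theta$ with the bound on $\Lambda(\tau)$ raised to a sufficiently large constant.

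Each bound below has failure probability at most $K\nu^{-4}$. We use at most $K\nu^3$ instances, and work on the event that all of them hold. The operator $P$ integrates over a new observation, with the sample held fixed.

**(E1)** For a fixed smooth function $\phi$,
$$\sup_{\Psi\in\Theta^+,\ \chi,\chi'\in\mathcal D}|(P_n-P)\phi(\delta,v_\Psi)\chi\chi'|\lesssim\varepsilon.$$

To prove this, symmetrize and apply the contraction inequality of Maurer (2016). It states that, for $L_0$-Lipschitz maps $\phi_i$ and independent Rademacher signs,
$$E\sup_F\sum_i\sigma_i\phi_i(F_i)\le\sqrt2L_0\,E\sup_F\sum_{i,k}\sigma_{ik}F_{ik}.$$
Use it with $F=(v_\Psi,\chi,\chi')$. Each coordinate of $F$ lies in a constant multiple of the closed absolutely convex hull of $\mathcal D$. The class $\mathcal D$ induces $O(\nu)$ bounded vectors on the sample, so the expected supremum is $O(\varepsilon)$. The bounded differences inequality gives the probability bound.

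**(E2)** For a fixed function $F$, Bernstein's inequality gives
$$|(P_n-P)F|\lesssim\varepsilon\|F\|_{L^2}+\varepsilon^2\|F\|_\infty.$$

**(E3)** For fixed bounded $F$ and $h$,
$$\Big|(P_n-P)\Big[F\int_0^Th\,d(N_n-N)\Big]\Big|\lesssim\varepsilon^2\|F\|_\infty\|h\|_\infty.$$

This is a completely degenerate $V$-statistic of order two, whose diagonal contributes $O(\|F\|_\infty\|h\|_\infty/n)$. For the remaining terms, Arcones and Giné (1993, Proposition 2.3) show that a degenerate kernel $k$ bounded by 1 satisfies $P(|\sum_{i\ne j}k(O_i,O_j)|>nt)\le Ke^{-ct}$.

**(E4)** For fixed bounded $F$, if $s\varepsilon\le1$, then
$$\|(P_n-P)F\cdot(1,w_S)\|\lesssim r\|F\|_\infty.$$

Take $\|F\|_\infty=1$. The norm is the supremum of an empirical process with mean $O(\sqrt{s/n})$, variances $O(1)$ and envelope $O(\sqrt s)$. By the inequality of Bousquet (2002), such a supremum exceeds twice its mean by more than $K(\sqrt{t/n}+\sqrt s\,t/n)$ with probability at most $e^{-t}$. Take $t=4\log\nu$.

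For a parameter difference $\Delta$, put $\|\Delta\|_1=\|\Delta\vartheta\|_1+V(\Delta\Lambda)$. Each coordinate of $v_\Delta$ is a mixture of elements of $\mathcal D$ with total weight at most $\|\Delta\|_1$. So (E1) gives, uniformly in $\Psi\in\Theta^+$ and $\Delta$,
$$|(P_n-P)\nabla m_\Psi^{\rm T}v_\Delta|\lesssim\varepsilon\|\Delta\|_1,\qquad |(P_n-P)v_\Delta^{\rm T}\nabla^2m_\Psi v_\Delta|\lesssim\varepsilon\|\Delta\|_1^2, \tag{11}$$
$$P_n\{(\Delta a)^2+(\Delta b)^2\}\lesssim\|\Delta\vartheta\|^2+\varepsilon\|\Delta\vartheta\|_1^2,\qquad \|N_n-N\|_\infty\lesssim\varepsilon. \tag{12}$$

### Proof of Lemma 2

Event times are almost surely distinct. For $\Psi\in\Theta_n$ write $d\Lambda=u\,dN_n$. Up to an additive constant,
$$L(\Psi)=P_nm_\Psi-\int\log u\,dN_n.$$
For $\Psi\in\Theta^+$, let $\eta_\Psi(t,w)=\eta(a,b,\Lambda(t))$ and define
$$\mu_\Psi(t)=E\{G(t\mid w)e^{\eta_\Psi(t,w)}\},\qquad \zeta_\Psi=\eta_\Psi-\log\mu_\Psi,\qquad g_\Psi=H_\Psi(T\mid w)-\delta\zeta_\Psi(T,w).$$
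The function $\mu_\Psi$ is nonincreasing and bounded above and away from zero. Moreover $dN=\mu_0\,d\Lambda_0$ and $dH_0=e^{\zeta_0}dN$.

Define $d\tilde\Lambda=dN_n/\mu_0$. By (8) and (12), $\|\tilde\Lambda-\Lambda_0\|_\infty\lesssim\varepsilon$, so $\tilde\Psi\in\Theta_n$.

*Step 1: an identity.* Substituting $-\log u=\psi(u\mu_\Psi)-u\mu_\Psi+1+\log\mu_\Psi$ gives
$$L(\Psi)=(P_n-P)g_\Psi+B(\Psi)+J(\Psi)+\mathcal E(\Psi)+{\rm const}, \tag{13}$$
where
$$B=\int\psi(u\mu_\Psi)\,dN_n,\qquad J=P\delta(\zeta_0-\zeta_\Psi),\qquad \mathcal E=PH_\Psi(T\mid w)-\int\mu_\Psi\,d\Lambda .$$
Because $\eta$ decreases in $y$, we have $0\le\mathcal E\lesssim\max_t\Lambda\{t\}$. Because $E(Ge^{\zeta_\Psi})=1$ at every $t$,
$$J=E\int G\,\psi(e^{\zeta_\Psi-\zeta_0})\,dH_0\asymp E\int(\zeta_\Psi-\zeta_0)^2\,dN .$$
Put $D^2=D(\Psi)^2=B+J+\varepsilon^2$. At $\tilde\Psi$ we have $B+J+\mathcal E\lesssim\varepsilon^2$.

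*Step 2: quantities controlled by $D$.* The inequality $\psi(t)\ge(\sqrt t-1)^2$, Cauchy–Schwarz and $\Lambda(\tau)\le R$ give
$$\int|u\mu_\Psi-1|\,dN_n\lesssim D.$$
In particular $\max_t\Lambda\{t\}\lesssim D$. Using (8) for the last equality, we obtain, uniformly in $t$ and $w$,
$$H_\Psi(t\mid w)=\int_0^te^{\eta_\Psi}d\Lambda+O(D)=\int_0^te^{\zeta_\Psi}dN_n+O(D)=\int_0^te^{\zeta_\Psi}dN+O(D).$$
Together with the formula for $J$, this yields
$$d(\Psi)+\|g_\Psi-g_0\|_{L^2}\lesssim D. \tag{14}$$
For any $\Psi'\in\Theta$ we have $\|\mu_\Psi-\mu_{\Psi'}\|_\infty\lesssim\|\Psi-\Psi'\|_*$. Therefore
$$V\Big(\Lambda-\int_0^{\cdot}dN_n/\mu_{\Psi'}\Big)\lesssim D+\|\Psi-\Psi'\|_*. \tag{15}$$

*Step 3: reference points.* A small value of $D$ need not place $\Psi$ near $\Psi_0$. We therefore expand about one of $O(n)$ deterministic points, indexed by the intercept.

For each integer $k$, consider the points of $\Theta$ with $\theta_{S^c}=0$ and $\alpha\in[k/n,(k+1)/n)$. If this set is nonempty, choose a point $\Psi_k$ in it that minimizes $d$ to within $1/n$. Define
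$$\tilde\Psi_k=\Big(\vartheta_k,\int_0^{\cdot}dN_n/\mu_{\Psi_k}\Big),\qquad \bar\Psi_k=\Big(\vartheta_k,\int_0^{\cdot}dN/\mu_{\Psi_k}\Big).$$
Both lie in $\Theta^+$. The second is deterministic, and $\|\tilde\Psi_k-\bar\Psi_k\|_*\lesssim\varepsilon$.

Given $\Psi\in\Theta_n$, take the $k$ whose interval contains $\alpha$. By Lemma 1(iii), setting $\theta_{S^c}$ to zero changes $d(\Psi)$ by $O(d(\Psi))$. Hence $d(\Psi_k)\lesssim D$, and Lemma 1(ii) gives $\|\Psi-\Psi_k\|_*\lesssim D$. By (15), the difference $\Delta=\Psi-\tilde\Psi_k$ satisfies
$$\|\Delta\vartheta\|+V(\Delta\Lambda)\lesssim D,\qquad \|\Delta\|_1\lesssim\sqrt s\,D+\|\theta_{S^c}\|_1. \tag{16}$$

*Step 4: the empirical process.* We pass from $\Psi_0$ to $\bar\Psi_k$, then to $\tilde\Psi_k$, and then to $\Psi$.

By (14) and (16), $\|g_{\bar\Psi_k}-g_0\|_{L^2}\lesssim D$. So (E2) gives $(P_n-P)(g_{\bar\Psi_k}-g_0)=O(\varepsilon D)$.

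With $\vartheta_k$ fixed, $g$ is a function of $O$ and of $y=\Lambda(T)$, with two bounded derivatives in $y$. Thus, for a fixed bounded function $F_k$,
$$g_{\tilde\Psi_k}-g_{\bar\Psi_k}=F_k(O)\int_0^T\mu_{\Psi_k}^{-1}\,d(N_n-N)+O(\varepsilon^2).$$
By (E3), $(P_n-P)(g_{\tilde\Psi_k}-g_{\bar\Psi_k})=O(\varepsilon^2)$. The same argument gives $(P_n-P)(g_{\tilde\Psi}-g_0)=O(\varepsilon^2)$.

For the last passage, write $g_\Psi=m_\Psi+\delta\log\mu_\Psi(T)$. Integrate the derivative of $e^\eta$ along the segment from $\tilde\Psi_k$ to $\Psi$. Since $G$ and the two cumulative hazards are monotone and bounded, this gives
$$\|\log\mu_\Psi-\log\mu_{\tilde\Psi_k}\|_{BV}\lesssim E|\Delta a|+E|\Delta b|+V(\Delta\Lambda)\lesssim D.$$
By (8) and (12), the $\log\mu$ terms contribute $O(\varepsilon D)$. By (11) and (16),
$$|(P_n-P)(m_\Psi-m_{\tilde\Psi_k})|\lesssim\sqrt s\,\varepsilon D+\varepsilon\|\theta_{S^c}\|_1. \tag{17}$$

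If $s\varepsilon\le1$, we sharpen (17) by a second-order expansion at $\tilde\Psi_k$. By (11), the remainder is
$$O(\varepsilon\|\Delta\|_1^2)=O(s\varepsilon D^2+\varepsilon\|\theta_{S^c}\|_1).$$
In the linear term, the parts of $\Delta$ involving $\Lambda$ and $\theta_{S^c}$ contribute $O(\varepsilon D+\varepsilon\|\theta_{S^c}\|_1)$. For the part involving $(\alpha,\theta_S)$, replacing $\nabla m_{\tilde\Psi_k}$ by $\nabla m_{\bar\Psi_k}$ costs $O(\varepsilon D)$ by (12). The result is $O(rD)$ by (E4). So the right side of (17) may be replaced by $rD+s\varepsilon D^2+\varepsilon\|\theta_{S^c}\|_1$.

Insert these bounds in (13) and use $K\rho D\le D^2/4+K^2\rho^2$. For either choice of $\rho$ allowed in the lemma,
$$L(\Psi)-L(\tilde\Psi)\ge\tfrac12D(\Psi)^2-K\varepsilon\|\theta_{S^c}\|_1-K\rho^2. \tag{18}$$
With (14), this proves (2).

*Step 5: the gradient.* We have $\partial L/\partial\theta_j=P_n(w_j\partial_im_\Psi)$, where $i$ is $a$ or $b$. By (E1), replacing $P_n$ by $P$ costs $O(\varepsilon)$. Since $\partial_i\Phi=\int_0^y\partial_i\eta\,e^\eta\,dy'$,
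$$E(\partial_im_\Psi\mid w)=\int G\,\partial_i\eta_\Psi\,d(H_\Psi-H_0)+O(\max_t\Lambda\{t\}).$$
Both terms are $O(\sup_t|H_\Psi-H_0|)$. For the first this follows from (8), and for the second from the continuity of $H_0$. This proves (3). ∎

### Proof of Lemma 3

*Step 1: the information.* For bounded $h$, consider the path $\Psi_t$ with $\vartheta_t=\vartheta_0+tf_\vartheta$ and $d\Lambda_t=(1+th)\,d\Lambda_0$. Its log likelihood ratio is $\delta\log\{1+th(T)\}-m_{\Psi_t}+m_0$. Differentiating twice gives $EZ_f=0$ and
$$I(f,f)=\int h^2dN+P(v_f^{\rm T}\nabla^2m_0v_f),\qquad {\rm KL}(\Psi_0,\Psi_t)=\tfrac12t^2I(f,f)+o(t^2). \tag{19}$$
By (7) and Cauchy–Schwarz, $d(\Psi_t)^2\lesssim{\rm KL}(\Psi_0,\Psi_t)$ for small $t$. Lemma 1(i) and $(C_{3a})$ therefore give
$$\|f_\vartheta\|^2+\Big\|\int_0^{\cdot}h\,d\Lambda_0\Big\|_\infty^2\lesssim I(f,f).$$
Then (19) gives $\int h^2dN\lesssim I(f,f)$. The reverse bound is immediate from (19), and both bounds extend to $L^2(\Lambda_0)$ by density.

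We also need the identity
$$\mu_0(t)=P[\partial_ym_0\,1\{T\ge t\}]. \tag{20}$$
It holds because, on $\{T\ge t\}$, we have $e^{\eta_0(T)}-e^{\eta_0(t)}=\int_t^T\partial_y\eta_0\,dH_0$, and this integral is the compensator of $\delta\,\partial_y\eta_0(T)1\{T\ge t\}$.

By the Riesz representation theorem, $f=f_{\mathcal L}$ exists and $I(f,f)\lesssim1$. Its function component solves
$$h(t)\mu_0(t)+P[(\nabla^2m_0v_f)_y1\{T\ge t\}]=\varphi(t)$$
for $\Lambda_0$-almost every $t$. Choose the version of $h$ that solves this equation at every $t$. Then $\|h\|_{BV}\lesssim1$, $P|v_f|^2\lesssim1$, and $|v_f|+|Z_f|\lesssim\sqrt s$.

Let $\Delta$ be any parameter difference that vanishes on $S^c$, with $\Delta\Lambda$ continuous or not. Put $A(t)=\int_0^th\,d\Delta\Lambda$. The equation for $h$, the defining property of $f$, and (20) give
$$\mathcal L(\Delta)=P[v_f^{\rm T}\nabla^2m_0v_\Delta+\partial_ym_0A(T)]. \tag{21}$$

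*Step 2: part (i).* Let $\Delta=\Psi^o-\Psi_0$. By (18), $D(\Psi^o)\lesssim r$. Lemma 1(i), (14) and (15) then give
$$\|\Delta\|_*+V(\Lambda^o-\tilde\Lambda)\lesssim r,\qquad \|\Delta\vartheta\|_1\lesssim\sqrt s\,r\lesssim s\varepsilon .$$
Hence the bounds $R$ in the definition of $\Theta$ are not attained at $\Psi^o$. By (8), $\|A\|_\infty\lesssim r$.

Stationarity of $L$ at $\Psi^o$ in the direction $(f_\vartheta,\int_0^\cdot h\,d\Lambda^o)$ gives
$$P_nZ_f=P_n[(\nabla m_{\Psi^o}-\nabla m_0)^{\rm T}v_f+\partial_ym_{\Psi^o}A(T)].$$
By Taylor's formula,
$$P_nZ_f=P_n[v_f^{\rm T}\nabla^2m_0v_\Delta+\partial_ym_0A(T)]+O(P_n|v_\Delta|^2|v_f|+rP_n|v_\Delta|). \tag{22}$$

The remainder is $O(r^2)$. Indeed, (12) gives $P_n|v_\Delta|\lesssim r$, and the fourth moment condition gives $P|v_\Delta|^2|v_f|\lesssim r^2$. Apply (E2) to the functions $\chi\chi'|v_f|$, with $\chi,\chi'$ coordinates of $(1,w_S)$. Each deviation is $O(\varepsilon+\sqrt s\,\varepsilon^2)=O(\varepsilon)$. Therefore
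$$P_n|v_\Delta|^2|v_f|\lesssim r^2+\varepsilon\|\Delta\vartheta\|_1^2\lesssim r^2.$$

To replace $P_n$ by $P$ in the main term of (22), which is linear in $\Delta$, split $\Delta$ into three parts.

- The part $\Delta\vartheta$ costs $O(\varepsilon\|\Delta\vartheta\|_1)$, by (E2) applied to each coordinate.
- The part $\Lambda^o-\tilde\Lambda$ costs $O(\sqrt s\,\varepsilon r)$ by (E1), since $\|f\|_1\lesssim\sqrt s$ and this part has variation $O(r)$.
- The part $\tilde\Lambda-\Lambda_0=\int_0^\cdot\mu_0^{-1}d(N_n-N)$ costs $O(\sqrt s\,\varepsilon^2)$ by (E3).

All three errors, and $r^2$, are $O(\sqrt s\,\varepsilon r)$. Equation (21) proves (i).

*Step 3: part (ii) and the inactive scores.* By (E2), $|P_nZ_f|\lesssim\varepsilon$. Also $\sqrt s\,\varepsilon r\lesssim s\varepsilon^2\lesssim\varepsilon$. So $|\mathcal L(\Delta)|\lesssim\varepsilon$ for each fixed $\mathcal L$, and the coordinate functionals give (ii).

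For $j\notin S$, use (E1), Taylor's formula and $P(w_j\partial_im_0)=0$ to obtain
$$\partial L(\Psi^o)/\partial\theta_j=P[w_j(\nabla^2m_0v_\Delta)_i]+O(\varepsilon+r^2).$$
By $(C_2)$ and the boundedness of $w_j$, the first term is a bounded multiple of a fixed functional of the form (6), evaluated at $\Delta$. Hence
$$\max_{j\notin S}|\partial L(\Psi^o)/\partial\theta_j|\lesssim\varepsilon. \tag{23}$$

*Step 4: part (iii).* Now let $\Delta=\Psi-\Psi^o$, and put
$$\omega=s\varepsilon+\|\vartheta-\vartheta_0\|_1+\|\Lambda-\Lambda_0\|_\infty.$$
By assumption $\omega$ is small. Let $M_\Psi(t)=P_n[\partial_ym_\Psi1\{T\ge t\}]$. By (20) and (E1), both $M_\Psi$ and $M_{\Psi^o}$ equal $\mu_0+O(\omega)$, so both are bounded away from zero.

Stationarity in the jumps means that $u=1/M_\Psi$ and $u^o=1/M_{\Psi^o}$ at event times. Define $k=M_{\Psi^o}/M_\Psi-1$ on all of $[0,\tau]$. Then
$$d\Delta\Lambda=k\,d\Lambda^o,\qquad \|k\|_{BV}\lesssim P_n|v_\Delta|\lesssim\omega .$$

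Put $Q^2=\|\Delta\vartheta\|^2+\int k^2d\Lambda_0+\varepsilon\|\Delta\vartheta\|_1^2$. By (8),
$$\Delta\Lambda(t)=\int_0^tk\,d\Lambda_0+O(\omega\|k\|_{BV}). \tag{24}$$
Together with (12), this gives $\|k\|_{BV}\lesssim Q+\omega\|k\|_{BV}$. Since $\omega$ is small,
$$\|k\|_{BV}+V(\Delta\Lambda)\lesssim Q,\qquad (P_n+P)|v_\Delta|^2\lesssim Q^2 .$$

Expand $L$ about $\Psi^o$. The first-order terms in $\alpha$, $\theta_S$ and $\Lambda$ vanish by stationarity, and (23) bounds the others. Thus
$$L(\Psi)-L(\Psi^o)\ge-K\varepsilon\|\theta_{S^c}\|_1+\int\psi(1+k)\,dN_n+\int_0^1(1-t)P_n(v_\Delta^{\rm T}\nabla^2m_{\Psi^o+t\Delta}v_\Delta)\,dt .$$
By (8) and (12), the first integral is $\frac12\int k^2dN+O(\omega Q^2)$. Let $f=(\Delta\vartheta,k)$. By (11) and (24), the second integral is
$$\tfrac12P(v_f^{\rm T}\nabla^2m_0v_f)+O(\omega Q^2+\varepsilon\|\Delta\vartheta\|_1^2).$$
The two leading terms sum to $\frac12I(f,f)$. By Step 1 and the smallness of $\omega$,
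$$L(\Psi)-L(\Psi^o)\ge cQ^2-K\varepsilon\|\Delta\vartheta\|_1^2-K\varepsilon\|\theta_{S^c}\|_1 .$$
Finally, $\varepsilon\|\Delta\vartheta\|_1^2\lesssim s\varepsilon Q^2+\varepsilon\|\theta_{S^c}\|_1$ and $\|\Delta\|_*\lesssim Q$. Since $s\varepsilon$ is small, (iii) follows. ∎
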